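# Learning the Optimal Strategy to Commit To with Fewer Samples than Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader with $d$ actions learns how to commit by observing the best responses of a follower with $k$ actions and unknown payoffs. Letchford, Conitzer and Munagala showed that she can optimize over all best-response regions of relative volume at least $1/F$ with a number of samples linear in $F$. We bring the exponent of $F$ below one. If the follower's payoff columns are distinct vectors of $L$-bit integers, then $\mathrm{poly}(d,k)\,F^{1-\eta}+O(dk^2L)$ samples suffice, where $\eta=\Omega(1/\log^3(d+k))$ always, and $\eta=\Omega(1/\log(d+k))$ when $F\ge 2^d$. We also show that no bound $\mathrm{poly}(d,k,L)\,F^{1-c}$ with a constant $c>0$ is possible. For $k\ge d^2$ and $(\ln k)^d\le F\le k^d$, our upper and lower bounds both have $\eta=\Theta(\log F/(d\log k))$. All bounds concern samples, not running time.

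## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower plays a best response to it. When all payoffs are known, the best announcement can be found by linear programming [4]. When the follower's payoffs are unknown, the leader can try a strategy and watch the response. Each trial is called a *sample*.

The follower's responses divide the leader's simplex into convex regions, and the expensive part of learning is to discover that a region exists. Letchford, Conitzer and Munagala [8] search by drawing uniformly random strategies. Their main learning theorem handles all regions of relative volume at least $1/F$ with $O(Fk\log k+dk^2L)$ samples, where $L$ measures precision. Volumes in high dimension are often exponentially small, so the first term can dwarf the second.

Uniform search ignores what has already been learned. Consider the following follower payoffs, for a small $\xi>0$.

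| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| U | 3 | 0 | 0 | $1+\xi$ |
| M | 0 | 3 | 0 | $1+\xi$ |
| D | 0 | 0 | 3 | $1+\xi$ |

Action 4 is a best response on a triangle of relative area $\xi^2$, so uniform search needs about $\xi^{-2}$ samples to see it. Yet one sample reveals it, at the point where the other three actions tie.

Later algorithms exploit this by testing all vertices of the known regions. Peng, Shen, Tang and Zuo [12] introduced this approach and proved an exponential lower bound. Bacchiocchi, Bollini, Castiglioni, Marchesi and Gatti [1] removed several assumptions and obtained $\tilde O\big(k^2(d^7L+\binom{d+k}{d})\big)$ samples, with no dependence on volume. Related work treats approximate learning of convex partitions [6] and followers with unknown types [3]. However, there can be far more than $F$ vertices. In that range, to our knowledge, the linear dependence on $F$ in [8] has remained the best available.

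We improve on it, and show how much improvement is possible. Put $m=d+k$. Up to factors polynomial in $m$, and an additive $O(dk^2L)$ in the upper bound, our bounds have the form $F^{1-\eta}$, with the following values of $\eta$.

| Range of $F$ | Achievable (Theorem 1) | Limit for $k\ge d^2$, $L\ge C\log k$ (Theorem 2) |
|---|---|---|
| $F\le 2^d$ | $\Omega\big(\frac{1}{\log m\,\log^2 d}\big)$ | $O\big(\frac{\log\log k}{\log k}\big)$ |
| $2^d\le F\le(\ln k)^d$ | $\Omega\big(\frac{\log F}{d\log m}\big)$ | $O\big(\frac{\log\log k}{\log k}\big)$ |
| $(\ln k)^d\le F\le k^d$ | $\Omega\big(\frac{\log F}{d\log m}\big)$ | $O\big(\frac{\log F}{d\log k}\big)$ |

For example, take $k=d^2$, $F=2^d$ and $L=d$. Uniform search costs about $2^d$ samples, and the bound of [1] exceeds $d^d$. We show that $2^{d-\Omega(d/\log d)}$ samples suffice and that $2^{d-O(d\log\log d/\log d)}$ are necessary.

The geometric problem behind the upper bound is to hit every cap of volume $\epsilon$ in a known polytope. Uniform points do this with roughly $1/\epsilon$ trials, a fact used for polytope approximation by Naszódi [9]. In fixed dimension $n$, the cap coverings of Bárány and Larman [2] give $C_n\epsilon^{-1+2/(n+1)}$ points; see also Schütt [14], and Pafis [11] for log-concave measures. The constant $C_n$ in the classical argument is at least exponential in $n$, and the saving in the exponent is of order $1/n$. We use the number of facets to get a polynomial prefactor and an inverse polylogarithmic saving.

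Section 2 sets up the model. Section 3 gives the algorithm, and Section 4 gives the lower bound. The two longest proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and definitions

Let $d,k\ge2$, $L\ge1$ and $m=d+k$. The leader's mixed strategies form the simplex $\Delta\subset\mathbb R^d$, with volume normalized so that $\mathrm{vol}(\Delta)=1$. She knows her own expected utility $u_l(x,a)$ for playing $x$ against follower action $a$.

The follower's utility is $u_a\cdot x$. The unknown columns $u_a\in\mathbb Z^d$ are pairwise distinct and have entries of absolute value at most $2^L$. We need no other non-degeneracy assumption. (In [8], $L$ instead measures the precision of a binary search.) The *region* of $a$ is
$$R_a=\{x\in\Delta: u_a\cdot x\ge u_b\cdot x\text{ for all }b\}.$$
A sample at any $x\in\Delta$ returns an action $a$ with $x\in R_a$. As usual, ties are broken in the leader's favor.

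Fix $F\ge k$, and call $a$ *large* if $\mathrm{vol}(R_a)\ge1/F$. Following [8], the task is to output a strategy worth at least
$$\mathrm{OPT}_F=\max_{a\text{ large}}\ \max_{x\in R_a}u_l(x,a).$$
If every nonempty region is large, such a strategy is an optimal Stackelberg strategy.

A *halfspace* is a set $\{x:\ell(x)>h\}$ with $\ell$ linear, possibly zero. For a polytope $G$, we write $\mu_G$ for the uniform probability measure on $G$ in its own dimension. A *Gaussian measure* is any affine image of a standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.2 Known results and techniques

We use three standard facts.

**Caps.** If $G$ is a $j$-dimensional polytope and $\ell$ is linear and nonconstant on $G$, then $h\mapsto\mu_G(\ell>h)^{1/j}$ is concave on $\ell(G)$. This follows from the Brunn–Minkowski inequality [13].

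**Hypercontractivity** [10, Chapter 11]. If $Z,Z'$ are $\rho$-correlated standard Gaussian vectors, then for all measurable $E,E'$,
$$\Pr[Z\in E,\ Z'\in E']\le\big(\Pr[Z\in E]\,\Pr[Z'\in E']\big)^{1/(1+|\rho|)}.\tag{1}$$

**Exponential coordinates.** Let $\mu_1$ be the exponential distribution with mean 1, and let $\mu=\mu_1^{\otimes d}$. If $X\sim\mu$, then $X/\sum_iX_i$ is uniform on $\Delta$ and independent of $\sum_iX_i$.

### 2.3 Visualization

Suppose that the leader has seen a set $S$ of actions. If these were the only actions, the regions would be the *cells*
$$P_a^S=\{x\in\Delta:u_a\cdot x\ge u_b\cdot x\text{ for all }b\in S\},\qquad a\in S.$$
Each cell is defined by fewer than $m$ inequalities, counting those of the simplex. Within a cell, an unseen action $b$ beats all of $S$ exactly on the cap cut off by $(u_b-u_a)\cdot x>0$. Thus all walls of the cap except one are known. This is the information that our search uses.

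## 3 Learning Stackelberg strategies

Like the algorithm of [8], ours maintains overestimates of the regions and refines them until their interiors are disjoint. The new ingredient is the search for unseen actions in Step 3.

Let $\mathcal W$ be the set of nonzero vectors in $\mathbb Z^d$ with entries of absolute value at most $2^{L+1}$. It contains every difference $u_a-u_b$ with $a\ne b$. Call $x\in\Delta$ *generic* if $w\cdot x\ne0$ for all $w\in\mathcal W$. A generic point has a unique best response.

For each $a\in S$, we store a generic point $q_a\in R_a$ and a polytope $P_a$. Initially $P_a=\Delta$, and we only add constraints $(u_a-u_b)\cdot x\ge0$ with $b\in S$. Hence $P_a\supseteq P_a^S\supseteq R_a$, and $P_a$ is full-dimensional. The subroutine TEST, the distributions $\nu_P$ and the number $N$ are specified below.

> **CAP SEARCH**
>
> 1. Sample a generic point, and let $S$ consist of the response.
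> 2. While the interiors of two polytopes $P_a,P_b$ meet, take a generic point $x$ in both. Run TEST$(a,x)$ and, if it passes, TEST$(b,x)$.
> 3. For each $a\in S$, draw $N$ independent points $x$ from $\nu_{P_a}$ and run TEST$(a,x)$ on each. At the first failure, return to Step 2.
> 4. For each $a\in S$, find a maximizer $x_a$ of $u_l(\cdot,a)$ over $P_a$ and run TEST$(a,x_a)$. At the first failure, return to Step 2.
> 5. Output the $x_a$ with the largest value $u_l(x_a,a)$.

### 3.1 Refining the known regions

Given $x\in P_a$, the subroutine TEST$(a,x)$ samples a generic point $x'\in P_a$ so close to $x$ that, for all $w\in\mathcal W$, $w\cdot x>0$ implies $w\cdot x'>0$. It *passes* if the response is $a$, and *fails* otherwise. Sampling a nearby interior point to avoid ties is an idea from [1].

**Lemma 1.** *If TEST$(a,x)$ passes, then $x\in R_a$. If it fails, then $O(dL)$ further samples yield an action $b$, a generic point of $R_b$, and the constraint $(u_a-u_b)\cdot y\ge0$, which $x'$ violates.*

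*Proof.* If $x\notin R_a$, some action is strictly better than $a$ at $x$, hence also at $x'$. This proves the first claim.

Suppose that the test fails. Perturb $x'$, without changing any sign $w\cdot x'$, so that the segment $[q_a,x']$ meets distinct hyperplanes $w^\perp$, $w\in\mathcal W$, at distinct points. Because $q_a$ is generic, this only requires $x'$ to avoid finitely many hyperplanes.

The crossings cut the segment into $2^{O(dL)}$ pieces, each with a constant best response. By convexity, the pieces with response $a$ come first. Binary search finds the last of them, together with the response $b$ on the next piece. Actions $a$ and $b$ tie at the common endpoint, so the unique hyperplane $w^\perp$ through that point is $(u_a-u_b)^\perp$. The point $q_a$ gives its orientation, and $x'$ lies on the other side. ∎

After a failure, we add $b$ to $S$ if necessary, add this constraint to $P_a$, and add the opposite constraint to $P_b$. The constraint is new, because $x'$ was in $P_a$. So at most $\binom k2$ tests fail in the entire run. Every iteration of Step 2 contains a failure, since a generic point lies in only one region.

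**Lemma 2.** *Whenever Step 2 ends, $P_a=P_a^S$ for all $a\in S$. Every failure in Step 3 or Step 4 enlarges $S$.*

*Proof.* A generic point of $P_a$ lies in some $P_b^S\subseteq P_b$. It is interior to both $P_a$ and $P_b$, so $b=a$. Generic points are dense in $P_a$, which proves the first claim. A subsequent failure produces an action that strictly beats $a$ at a point of $P_a^S$. That action cannot belong to $S$. ∎

### 3.2 Searching along faces

We now turn to Step 3. The basic move takes a polytope to a random facet, and in expectation it increases the relative size of every sufficiently small cap.

**Lemma 3.** *Let $G$ be a polytope of dimension $j\ge1$, and let $H$ be a halfspace with $0<\mu_G(H)<1$. Draw $o,x$ independently from $\mu_G$, and let $G'$ be the facet through which the ray from $o$ through $x$ leaves $G$. Then*
$$\mathbb E\,\mu_{G'}(H)\ge\frac{j}{j+1}\,\mu_G(H)^{1-1/j}.$$

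*Proof.* Let $y$ be the exit point. Given $o$ and $G'$, the point $x$ is uniform in the pyramid with apex $o$ and base $G'$, so $y$ is uniform in $G'$. Hence $\mathbb E\,\mu_{G'}(H)=\Pr[y\in H]$.

Write $H=\{\ell>h\}$ and $\psi(v)=\mu_G(\ell>v)$. The pyramid with apex $o$ and base $G\cap\{\ell=h\}$ has measure $|(\ell(o)-h)\psi'(h)|/j$. Up to a null set, the points $x$ for which $y\in H$ form the cap together with this pyramid if $o\notin H$, and the cap with this pyramid removed if $o\in H$. In both cases, with $\chi=\psi^{1/j}$,
$$\Pr[y\in H\mid o]=\psi(h)+\frac{(\ell(o)-h)\psi'(h)}{j}=\chi(h)^{j-1}\big(\chi(h)+(\ell(o)-h)\chi'(h)\big).$$
Since $\chi$ is concave, this is at least $\chi(h)^{j-1}\chi(\ell(o))$. Finally, $\psi(\ell(o))$ is uniform on $[0,1]$, so $\mathbb E\,\chi(\ell(o))=j/(j+1)$. ∎

Repeating the move keeps helping unless the cap occupies much of some face. In that event we can guess the face, because there are few faces of small codimension.

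> **FACE SAMPLE**$(Q,r)$. With probability $1/2$ each, do one of the following.
>
> (a) Starting from $Q$, apply the move of Lemma 3 a total of $r$ times. Output a uniform point of the final face.
>
> (b) Choose uniformly a set of at most $r$ defining inequalities of $Q$, and make them tight. Output a uniform point of the resulting face, or any point of $Q$ if that face is empty.

**Lemma 4.** *Let $Q$ be a polytope of dimension $n\ge1$, defined in its affine hull by fewer than $m$ inequalities, and let $\tau>0$. Put $r=\min\{n,\lfloor\tau/(4\ln m)\rfloor\}$. For every halfspace $H$ and every $0\le p\le\min\{\mu_Q(H),e^{-\tau}\}$, FACE SAMPLE$(Q,r)$ lands in $H$ with probability at least*
$$\frac{p}{2m}\exp\Big(\min\Big\{\frac\tau4,\ \frac{\tau^2}{32\,n\ln m}\Big\}\Big).$$
*Here $m$ may be any integer that is at least 3.*

*Proof.* If $r=0$, the output is uniform in $Q$ and $e^{\tau/4}<m$, so the claim holds. Otherwise $\tau\ge4$ and $r\ge\min\{n,\tau/(8\ln m)\}$.

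Option (b) chooses among at most $m^r\le e^{\tau/4}$ sets, and every face of codimension at most $r$ arises from one of them. If some such face $G$ has $\mu_G(H)\ge e^{-\tau/2}$, then (b) succeeds with probability at least $e^{-3\tau/4}\ge pe^{\tau/4}$.

Suppose that there is no such face. By Lemma 3, every move of (a), from a face $G$ of dimension $j$, satisfies
$$\mathbb E[\mu_{G'}(H)\mid G]\ge e^{-1/j}e^{\tau/(2j)}\mu_G(H)\ge e^{\tau/(4n)}\mu_G(H).$$
(This is trivial if $\mu_G(H)=0$.) So (a) succeeds with probability at least $pe^{r\tau/(4n)}$. ∎

### 3.3 Removing the dependence on dimension

Lemma 4 saves little when $\tau$ is much smaller than $n$. We would therefore like to run it in a section of dimension about $\tau$. This is possible for Gaussian measures, because a small set remains small in a random section. The use of hypercontractivity to control random sections follows an idea of Klartag and Regev [7].

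**Lemma 5.** *Let $K\subseteq\mathbb R^d$ be a nonempty polyhedron defined by fewer than $m$ inequalities, let $\gamma$ be a Gaussian measure on $\mathbb R^d$, and let $1\le s\le d$ be an integer. There is a distribution $\nu$ on $K$ such that, for every halfspace $H$ and every $0\le p\le\min\{\gamma(K\cap H),e^{-s}\}$,*
$$\nu(H)\ge c\,m^{-2}\,p\,e^{cs/\ln m}.$$

*Proof.* Write $\gamma$ as the law of $z+DZ$, with $Z\sim N(0,I_d)$. Let $g$ be uniform in $[-1,1]^s$. Since $|g|^2\le s$ has mean $s/3$, it is at least $s/6$ with probability at least $1/5$. The interval $[\sqrt{s/6},\sqrt s]$ is covered by $2d$ intervals whose endpoints have ratio $1+1/d$. So we can fix $\varrho>0$ such that
$$\Pr\big[1\le|g|/\varrho\le1+1/d\big]\ge\frac1{10d}.$$

Draw a $d\times s$ matrix $Y$ of independent standard Gaussians, and set
$$X(g)=z+DYg/\varrho,\qquad Q_Y=\{g\in[-1,1]^s:X(g)\in K\}.$$
The polytope $Q_Y$ is defined by fewer than $3m$ inequalities. If it has positive volume, apply Lemma 4 to it with $\tau=s/108$, and output the image of the result under $X$. Otherwise output any point of $K$. This defines $\nu$.

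Fix $H$ and $p$. Put $R=K\cap H$, $p_Y=\Pr_g[X(g)\in R]$, $\bar p=\mathbb E\,p_Y$ and $\theta=e^{-\tau}$. The preimage of $H$ occupies at least a $p_Y$ fraction of $Q_Y$, so Lemma 4 gives
$$\nu(H)\ge\frac{e^{cs/\ln m}}{6m}\ \mathbb E\min\{p_Y,\theta\}.$$
It remains to show that the expectation is at least $cp/d$.

For $1\le\lambda\le1+1/d$, the density of $N(0,\lambda^2I_d)$ is everywhere at least $1/e$ times that of $N(0,I_d)$. Hence $\bar p\ge p/(10ed)$.

Next we bound the second moment. Let $g'$ be an independent copy of $g$, and let $\rho$ be the cosine of the angle between them. For fixed $g\neq0$, Hoeffding's inequality gives
$$\Pr[|\rho|>1/3]\le\Pr[|g'|^2<s/6]+\Pr\big[|g\cdot g'|>|g|\sqrt{s/54}\big]\le e^{-s/18}+2e^{-s/108}\le3\theta.$$
Given $g$ and $g'$, the vectors $Yg/|g|$ and $Yg'/|g'|$ are $\rho$-correlated standard Gaussians. Put $a(g)=\Pr_Y[X(g)\in R]$. The probability that both $X(g)$ and $X(g')$ lie in $R$ is at most $a(g)$. By (1), it is also at most $(a(g)a(g'))^{3/4}$ when $|\rho|\le1/3$. Since $\mathbb E\,a(g)=\bar p$, Jensen's inequality yields
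$$\mathbb E\,p_Y^2\le\bar p^{3/2}+3\theta\bar p.$$

If $\bar p\ge e^{-s/2}$, then $\mathbb E\min\{p_Y,\theta\}\ge\theta\bar p\ge e^{-s}\ge p$. Otherwise $\mathbb E\,p_Y^2\le4\theta\bar p$, so the event $p_Y>8\theta$ contributes at most $\bar p/2$ to $\mathbb E\,p_Y$. In this case $\mathbb E\min\{p_Y,\theta\}\ge\bar p/16\ge cp/d$. ∎

Volume in the simplex corresponds to the exponential measure $\mu$, so we write $\mu$ as a mixture of nearly Gaussian components. The next lemma says that a small set either remains small within the components, or lies in extreme tails that we can cheaply give more weight.

**Lemma 6.** *There are a random index $A$, probability measures $\tilde\gamma_A$, Gaussian measures $\gamma_A$ and a function $\Phi\ge0$, all depending only on $d$, with the following properties.*

1. *$\mu=\mathbb E\,\tilde\gamma_A$, and $\gamma_A\ge\tilde\gamma_A/4$ as measures.*
2. *$\int e^\Phi\,d\mu\le e$.*
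3. *Let $R$ be measurable with $\mu(R)=e^{-t}>0$. Draw $A$, then draw $X\sim\tilde\gamma_A$, and put $T=-\ln\tilde\gamma_A(R)$. For an absolute constant $C_0\ge1$,*
$$t\le C_0\Big(\ln^2(2d)\,\mathbb E[T\mid X\in R]+\mathbb E[\Phi(X)\mid X\in R]+1\Big).$$

The proof is in Appendix A.

**Lemma 7.** *Let $P$ be a cell, and let $0<t\le d$. There is a distribution $\nu$ on $P$ such that every halfspace $H=\{w\cdot x>0\}$ with $\mathrm{vol}(P\cap H)\ge e^{-t}$ satisfies*
$$\nu(H)\ge c\,m^{-3}\exp\Big(-t+\frac{ct}{\ln m\,\ln^2(2d)}\Big).$$

*Proof.* Let $K$ be the cone over $P$, and put $s=\lfloor t/(3C_0\ln^2(2d))\rfloor-2$. If $s<1$, then $t/\ln^2(2d)$ is bounded, and $\nu=\mu_P$ suffices. Otherwise $1\le s\le d$. With probability $1/2$ each, we then do one of the following:

- draw a point from the probability measure proportional to $e^\Phi\mu$;
- draw $A$, and then draw a point from the distribution of Lemma 5 for $K$, $\gamma_A$ and $s$.

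If the point lies in $K\setminus\{0\}$, we rescale it into $P$. Otherwise we output any point of $P$.

Given $H$, choose $h\ge0$ so that $R=K\cap\{w\cdot x>h\}$ has $\mu(R)=e^{-t}$. It suffices to hit $R$. Since $t\ge3C_0$, Lemma 6 leaves two cases.

*Case 1: $\mathbb E[\Phi(X)\mid X\in R]\ge t/(3C_0)$.* By Jensen's inequality, the first option hits $R$ with probability at least $e^{-1}\int_Re^\Phi d\mu\ge e^{-1-t+t/(3C_0)}$.

*Case 2: $\mathbb E[T\mid X\in R]\ge s+2$.* For $v\ge0$,
$$\Pr[T>t+v\mid X\in R]=e^t\,\mathbb E\big[\tilde\gamma_A(R)\,\mathbf 1\{\tilde\gamma_A(R)<e^{-t-v}\}\big]\le e^{-v}.$$
Thus $\mathbb E[(T-t)_+\mid X\in R]\le1$, and so $s+2\le s+t\Pr[T\ge s\mid X\in R]+1$. Equivalently,
$$\mathbb E\big[\tilde\gamma_A(R)\,\mathbf 1\{\tilde\gamma_A(R)\le e^{-s}\}\big]\ge e^{-t}/t.$$
For each $A$ counted here, apply Lemma 5 with $p=\tilde\gamma_A(R)/4$. The second option then hits $R$ with probability at least $c\,m^{-2}t^{-1}e^{-t+cs/\ln m}$. Since $t\le m$, the claim follows. ∎

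We can now state the main result.

**Theorem 1.** *In the model of Section 2.1, let $0<\delta\le1/2$ and*
$$\eta=\frac{c}{\ln m}\,\max\Big\{\frac1{\ln^2(2d)},\ \min\Big\{\frac{\ln F}{d},\ \ln m\Big\}\Big\},$$
*where $c>0$ is a sufficiently small absolute constant. There is an algorithm that uses*
$$O\Big(\min\{F,\ m^6F^{1-\eta}\}\,\log(k/\delta)+dk^2L\Big)$$
*samples and, with probability at least $1-\delta$, finds every large action, every hyperplane along which two large regions share a facet, and a strategy worth at least $\mathrm{OPT}_F$.*

*Proof.* Put $t=\ln(kF)$. For a cell $P$, Lemma 4 applies with $n=d-1$, $\tau=t$ and $p=e^{-t}$. If $t\le d$, Lemma 7 applies as well. If $t>d$, the saving in Lemma 4 already covers both terms in the definition of $\eta$. Taking the distribution with the better guarantee, we obtain $\nu_P$ with
$$\nu_P(H)\ge\beta:=c\,m^{-3}(kF)^{-(1-\eta)}$$
for all $H=\{w\cdot x>0\}$ with $\mathrm{vol}(P\cap H)\ge1/(kF)$. Run CAP SEARCH with $N=\lceil\beta^{-1}\ln(k/\delta)\rceil$.

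By Lemma 2, Step 3 is entered at most $k$ times. Together with Lemma 1, this bounds the number of samples by
$$O(k^2N+dk^2L)=O\big(m^6F^{1-\eta}\log(k/\delta)+dk^2L\big).$$

Suppose that a large action $b$ is missing from $S$ when Step 3 is entered. The cells cover $\Delta$, so some $a\in S$ has $\mathrm{vol}(P_a\cap R_b)\ge1/(kF)$. The cap $P_a\cap\{(u_b-u_a)\cdot x>0\}$ has at least this volume, and TEST fails at each of its points. So Step 3 ends without a failure with probability at most $(1-\beta)^N\le\delta/k$. By a union bound, the final $S$ contains every large action with probability at least $1-\delta$.

On this event, a facet shared by large regions $R_a$ and $R_b$ lies in a facet of $P_a=P_a^S$, so its hyperplane is known. Each final $x_a$ lies in $R_a$ by Lemma 1, and it maximizes $u_l(\cdot,a)$ over $P_a\supseteq R_a$. Hence the output is worth at least $\mathrm{OPT}_F$.

If $F\le m^6F^{1-\eta}$, we instead initialize $S$ from $\lceil F\ln(k/\delta)\rceil$ uniform samples, as in [8], and omit Step 3. ∎

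## 4 A lower bound

The saving in Theorem 1 can tend to zero as the game grows. We show that this cannot be avoided, even if the leader is promised that there are no small regions.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $k\ge d^2$, $F\ge k$ and $L\ge C\ln k$, and put*
$$\eta'=\frac{C}{\ln k}\max\Big\{\ln\ln k,\ \frac{\ln F}{d}\Big\}.$$
*Suppose that an algorithm finds an optimal Stackelberg strategy with probability at least $1/2$ in every $d\times k$ game of Section 2.1 whose nonempty regions are all large. Then it uses at least $k^{-C}F^{1-\eta'}-1$ samples in the worst case.*

As in the lower bound of Peng et al. [12], the leader must find one hidden action. To get an exponent near one, the possible regions of that action must be packed with very little waste. We split the coordinates into blocks, and use known actions to approximate a paraboloid over each block. The hidden action averages one tangent plane from each block. The numbers of known actions add across blocks, while the numbers of hiding places multiply. The proof is in Appendix B.

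**Corollary 1.** *For no constant $c>0$ can all games be learned with $\mathrm{poly}(d,k,L)\,F^{1-c}$ samples. Moreover, if $k\ge d^2$ and $\max\{k,(\ln k)^d\}\le F\le k^d$, then $\eta$ and $\eta'$ are both $\Theta(\ln F/(d\ln k))$.*

*Proof.* For the first claim, take $k=d^2$, $F=2^d$ and $L=d$, and let $d\to\infty$. For the second, substitute into the two theorems and use $\ln m\asymp\ln k$. ∎

## 5 Conclusion

Uniform search is not the best way to discover a follower's actions. Using the walls of the known regions lowers the exponent of $F$ by an inverse polylogarithmic amount, at the cost of a polynomial factor. A constant reduction is impossible in general. For $k\ge d^2$ and $2^d\le F\le k^d$, our two bounds on the reduction differ by a factor $O(\log\log k)$, and by a constant once $F\ge(\ln k)^d$.

Two questions remain. The first is whether $\eta=\Omega(1/\log m)$ is achievable for all $F$; our extra factor $\log^2d$ comes entirely from Lemma 6. The second concerns computation. The theorem of [8] also bounds the number of linear programs solved. We have not analyzed running time, and the binary search in Lemma 1, implemented literally, enumerates exponentially many hyperplanes.

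# APPENDIX

## A Omitted proof from Section 3

*Proof of Lemma 6.* We construct the mixture in one dimension, prove an entropy inequality for it, and take products.

**The mixture.** Let $\phi(v)=\ln(1+e^v)$. The image under $\phi$ of the logistic density $\lambda(v)=e^v/(1+e^v)^2$ is $\mu_1$. Both $\ln\lambda$ and $\ln\phi'$ are 1-Lipschitz, and $\lambda(v)\asymp e^{-|v|}$. For $l\in\mathbb Z$, define
$$\sigma=(8\ln(2d))^{-1/2},\qquad I_l=\phi\big([l\sigma,(l+1)\sigma)\big),\qquad\pi_l=\sigma e^{-\sigma|l|}.$$
The intervals $I_l$ partition $(0,\infty)$, and $\mu_1(I_l)\asymp\pi_l$.

Let $\gamma_l$ be the Gaussian with mean $\phi(l\sigma)$ and standard deviation $\sigma\phi'(l\sigma)$. Let $\tilde\gamma_l$ be $\gamma_l$ conditioned on $J_l=\phi([l\sigma-1,l\sigma+1])$. For $|v-l\sigma|\le1$,
$$\tfrac12|v-l\sigma|\le\frac{|\phi(v)-\phi(l\sigma)|}{\phi'(l\sigma)}\le2|v-l\sigma|.$$
It follows that $\gamma_l(\mathbb R\setminus J_l)\le2e^{-1/(8\sigma^2)}=1/d$, so $\gamma_l\ge(1-1/d)\tilde\gamma_l$.

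On $J_l$, the density of $\mu_1$ is within constant factors of $\pi_l/(\sigma\phi'(l\sigma))$. Therefore, for $|v-l\sigma|\le1$,
$$c\,e^{-2(v/\sigma-l)^2}\le\pi_l\,\frac{d\tilde\gamma_l}{d\mu_1}(\phi(v))\le C\,e^{-(v/\sigma-l)^2/8}.$$
The upper bounds have a bounded sum over $l$. So for a small absolute constant $\alpha\le1/e$,
$$\sum_l\alpha\pi_l\tilde\gamma_l\le\mu_1,\qquad\text{and}\qquad\alpha\pi_l\tilde\gamma_l\ge c\,\mu_1\ \text{ on }I_{l-1}\cup I_l.\tag{2}$$

Our mixture chooses $\tilde\gamma_l$ with probability $\alpha\pi_l$. It represents the rest of $\mu_1$ by point masses, which are themselves degenerate Gaussians. Let $A=(A_1,\dots,A_d)$ consist of independent choices, and let $\tilde\gamma_A$ and $\gamma_A$ be the corresponding products. Since $(1-1/d)^d\ge1/4$, property 1 holds.

On $I_l$, define $\omega=\frac12(\sigma|l|-C_1\ln(2d))_+$. For a sufficiently large constant $C_1$,
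$$\int\omega\,d\mu_1\le\int(e^\omega-1)\,d\mu_1\le C\sum_{\sigma|l|>C_1\ln(2d)}\sigma e^{-\sigma|l|/2}\le\frac1d.$$
So $\Phi(x)=\sum_i\omega(x_i)$ has property 2.

**The entropy inequality.** Let $B(u,b)=u\ln(u/b)-u+b$, with $B(0,0)=0$. Recall that $B(u,b)\ge(\sqrt u-\sqrt b)^2$. For a probability density $f$ with respect to $\mu_1$, set
$$b_l=\int f\,d\tilde\gamma_l,\qquad\mathcal D(f)=\sum_l\alpha\pi_l\int B(f,b_l)\,d\tilde\gamma_l.$$
We claim that
$$\int f\ln f\,d\mu_1\le C\ln^2(2d)\,\mathcal D(f)+C\int\omega f\,d\mu_1+\frac Cd.\tag{3}$$
We first bound a variance and then pay a logarithmic factor to pass to entropy, in the spirit of [5].

By (2),
$$\sum_l\int_{I_{l-1}\cup I_l}B(f,b_l)\,d\mu_1\le C\,\mathcal D(f).\tag{4}$$
Put $e_l=|\sqrt{b_{l+1}}-\sqrt{b_l}|$. Comparing both square roots with $\sqrt f$ on $I_l$, we get $\sum_l\pi_le_l^2\le C\mathcal D(f)$ from (4). Telescoping from $0$ to $l$ gives
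$$\sqrt{\pi_l}\,\big|\sqrt{b_l}-\sqrt{b_0}\big|\le\sum_je^{-\sigma|l-j|/2}\sqrt{\pi_j}\,e_j.$$
The convolution kernel here has sum $O(1/\sigma)$. Young's inequality therefore gives $\sum_l\pi_l(\sqrt{b_l}-\sqrt{b_0})^2\le C\sigma^{-2}\mathcal D(f)$. With (4), this yields $\|\sqrt f-\sqrt{b_0}\|^2\le C\sigma^{-2}\mathcal D(f)$ in $L^2(\mu_1)$. Since $\|\sqrt f\|=1$, we have $|1-\sqrt{b_0}|\le\|\sqrt f-\sqrt{b_0}\|$. Hence
$$\int(\sqrt f-1)^2\,d\mu_1\le C\ln(2d)\,\mathcal D(f).\tag{5}$$

Next, for $M\ge e$, $0\le b\le M$ and $u\ge0$,
$$B(u,1)\le B(u,b)+C(\ln M)(\sqrt u-1)^2.\tag{6}$$
For $u\le M$, this holds because $B(u,1)\le C\ln(e+u)(\sqrt u-1)^2$. For $u>M$, we have
$$B(u,1)=B(u,M)+u\ln M-M+1\le B(u,b)+u\ln M,$$
and $u\le C(\sqrt u-1)^2$.

By (2), $b_l\le M_l:=1/(\alpha\pi_l)$. On $I_l$ we have $\ln M_l\le2\omega+C\ln(2d)$. Apply (6) there with $u=f$, $b=b_l$ and $M=M_l$, then integrate and sum over $l$. Using (4), we obtain
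$$\int f\ln f\,d\mu_1\le C\mathcal D(f)+C\ln(2d)\int(\sqrt f-1)^2d\mu_1+C\int\omega\,(f+1)\,d\mu_1.$$
Now (3) follows from (5).

**Products.** Condition the pair $(A,X)$ on $X\in R$. All laws and expectations below refer to this conditioned pair. Let $f_i$ be the density of $X_i$ given $X_{<i}$, with respect to $\mu_1$. The law of $X$ has relative entropy $t$ with respect to $\mu$, so the chain rule gives
$$t=\sum_i\mathbb E\int f_i\ln f_i\,d\mu_1.$$
Likewise, the law of $X$ given $A$ has relative entropy $T$ with respect to $\tilde\gamma_A$. The chain rule and the convexity of relative entropy give
$$\mathbb E\,T=\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid A,X_{<i})\,\big\|\,\tilde\gamma_{A_i}\big)\ge\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid A_i,X_{<i})\,\big\|\,\tilde\gamma_{A_i}\big).$$

Given $X_{<i}$, the pair $(A_i,X_i)$ has density $f_i(X_i)$ with respect to its original law, and the point masses contribute no relative entropy. So the $i$th term on the right equals $\mathbb E\,\mathcal D(f_i)$. Also, $\sum_i\mathbb E\int\omega f_i\,d\mu_1=\mathbb E\,\Phi(X)$. Applying (3) to each $f_i$ and summing proves property 3. ∎

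## B Omitted proof from Section 4

*Proof of Theorem 2.* Let $\Lambda=\max\{\ln\ln k,(\ln F)/d\}$. The claim is vacuous unless $\ln k>C\Lambda$ and $F>k^C$, where $C$ is the constant in the theorem. We assume both inequalities.

**Parameters.** Set
$$M=\lceil e^{10\Lambda}\rceil,\qquad s=\Big\lfloor\frac{\ln k}{8\ln M}\Big\rfloor,\qquad W=(Ms)^2.$$
By taking $C$ large, we may assume that $k$, $M$ and $s$ exceed any fixed constant. Note that $s\le\ln k\le M^{1/10}$, that $M^{8s}\le k$, and that $1/s=O(\Lambda/\ln k)$.

Let $v$ be the volume of a ball of radius $s^2$ in $\mathbb R^s$, so $1\le v\le M^{s/2}$. Define
$$\Gamma=\frac{(eM)^sW}{v},\qquad r=\Big\lfloor\frac{\ln(F/k^{15})}{\ln\Gamma}\Big\rfloor,\qquad n=rs.$$
Then $M^{s/2}\le\Gamma\le k$, so $r\ge1$ and
$$F/k^{16}\le\Gamma^r\le F/k^{15},\qquad M^r\le F^{2/s},\qquad n\le\frac{2\ln F}{\ln M}\le\frac d5.\tag{7}$$
In particular, $n+3\le d$ and $n\le\sqrt k$.

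**Hiding places in one block.** Let $\Sigma=\{y\in\mathbb R^s_{\ge0}:\sum_iy_i\le Ms\}$. Consider the integer points $h$ with all $h_i\ge s^2$ and $\sum_ih_i\le Ms-s^3$. The ball of radius $s^2$ around each of them lies in $\Sigma$. Their number is at least
$$\frac{((M-2s^2)s)^s}{s!}\ge\frac{(eM)^s}{2e\sqrt s}.$$

The $W$ shells $\{T\le|y|^2\le T+1\}$, for $T=0,\dots,W-1$, cover $\Sigma$. Each of the balls meets some shell in volume at least $v/W$. By the pigeonhole principle, one value of $T$ works for a set $\mathcal A$ of centers with
$$|\mathcal A|\ge\frac{(eM)^s}{2e\sqrt s\,W}=\frac{\Gamma v}{2e\sqrt s\,W^2}.\tag{8}$$
For $h\in\mathcal A$, let $E(h)$ be the intersection of its ball with this shell.

**The games.** For a leader strategy $x$, put $z=x_1+\dots+x_{n+1}$. When $z>0$, let $y=Mn\,(x_1,\dots,x_n)/z$, and split $y$ into blocks $y^1,\dots,y^r\in\mathbb R^s$. Consider the affine functions
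$$\ell_{b,q}(y)=|y^b|^2-|y^b-q|^2,\qquad1\le b\le r,\quad q\in\{0,\dots,Ms\}^s.$$
There are at most $\sqrt k\,M^{2s}<k$ of them. List the distinct ones as $\ell_1,\ell_2,\dots$. For a secret $h=(h^1,\dots,h^r)\in\mathcal A^r$, put
$$\ell_*(y)=\frac1r\sum_b\ell_{b,h^b}(y)+s^4+2.$$
For each of these functions $\ell$, the expression $rz\,\ell(y)$ extends to a linear form in $x$. Its coefficients are integers of absolute value at most $k^2$.

The follower has one *ordinary* action for each $\ell_j$, and one *hidden* action $*$. Their utilities are
$$U_j(x)=rz\,\ell_j(y)+k^5\,(2j\,x_{n+2}-j^2x_{n+3}),\qquad U_*(x)=rz\,\ell_*(y)-k^7x_{n+3}.$$
Add distinct strictly dominated actions to reach $k$ in total. All payoffs have $O(\log k)$ bits.

The leader receives 1 if she plays one of her first $n+1$ actions and the follower plays $*$. Otherwise she receives 0. When the leader is indifferent, the follower breaks ties toward ordinary actions, and then toward the smallest index.

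**All nonempty regions are large.** Best responses are invariant under scaling, so we may take the $x_i$ to be independent exponentials. Then $y$, $z$, $x_{n+2}$ and $x_{n+3}$ are independent. The vector $y$ is uniform on a simplex that contains $\Sigma^r$ and has volume $(Mn)^n/n!\le(eM)^n$.

For an ordinary action $j$, consider the event
$$z\le k,\qquad1/k\le x_{n+3}\le2/k,\qquad|x_{n+2}/x_{n+3}-j|\le1/4.$$
It has probability $\Omega(k^{-2})$, which exceeds $1/F$. On this event, the second term of $U_j$ exceeds the second term of every other ordinary or hidden utility by at least $k^4/2$. The first terms differ by at most $2k^3$. So $j$ is the unique best response.

For the hidden action, suppose that $y^b\in E(h^b)$ for all $b$. This has probability at least $(v/W)^r/(eM)^n=\Gamma^{-r}$. It implies $\ell_*(y)\ge T+2$ and $\ell_j(y)\le T+1$ for all $j$. If also $z\ge1$ and $x_{n+2},x_{n+3}\le k^{-7}/4$, then $*$ is the unique best response. By (7),
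$$\mathrm{vol}(R_*)\ge\Omega(k^{-14})\,\Gamma^{-r}\ge1/F.$$

These arguments also show that the columns are distinct. A strategy with such a $y$ and with $z=1$ gives the leader utility 1, so this is her optimal utility.

**One sample covers few secrets.** Fix $x\in\Delta$ with $z>0$, and suppose that $x\in R_*$. The second term of each $U_j$ is at least that of $U_*$. Hence $\ell_*(y)\ge\ell_j(y)$ for all $j$.

Define $\bar y_i=\min\{y_i,Ms\}$, and let $q^b$ be an integer point nearest to $\bar y^b$. Comparing coordinate by coordinate,
$$\ell_{b,q^b}(y)-\ell_{b,h^b}(y)=|y^b-h^b|^2-|y^b-q^b|^2\ge|\bar y^b-h^b|^2-s/4.$$
Averaging over $b$ gives $|\bar y-h|^2\le r(s^4+2+s/4)$. So the unit cube centered at $h$ lies in the ball of radius $\sqrt r\,(s^2+s)$ around $\bar y$.

Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$. Stirling's formula gives $\kappa_nr^{n/2}\le(2\pi e/s)^{n/2}\le(O(\sqrt s)\,\kappa_s)^r$. The number of secrets for which $x\in R_*$ is therefore at most
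$$\kappa_nr^{n/2}s^{2n}(1+1/s)^n\le\big(O(\sqrt s)\,v\big)^r.$$
By (8) and (7), their fraction of $\mathcal A^r$ is at most
$$\Big(\frac{O(sW^2)}{\Gamma}\Big)^r\le\frac{M^{5r}}{\Gamma^r}\le k^{16}F^{-1+10/s}=:\beta.$$

**Counting samples.** Choose $h$ uniformly from $\mathcal A^r$. Consider an algorithm that takes at most $Q$ samples, and fix its random choices. Run it against the follower with the hidden action deleted, stopping after at most $Q$ samples. Its samples and its output form a list of at most $Q+1$ points that does not depend on $h$.

With probability at least $1-(Q+1)\beta$, no listed point with $z>0$ lies in $R_*$. At points with $z=0$, we have $U_*\le U_j$ for all $j$ and the leader is indifferent, so the follower does not play $*$ there either. In that event the run in the true game is identical, and its output has utility 0.

Success with probability $1/2$ thus requires $Q+1\ge1/(2\beta)$. Since $10/s=O(\Lambda/\ln k)$, the theorem follows. ∎
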